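# An Elementary Proof of the Recovery Error Bound for DCT Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

Yi, Wan, Bao, and Yao bounded the recovery error of their DCT Regularized Matrix Completion (DRMC) algorithm for a data matrix of rank $r$, assuming that the gradient step is a contraction and that the iteration has reached a fixed point. This paper gives a simpler, self-contained proof under the same hypotheses. The original proof relies on the nonexpansiveness of singular value shrinkage. The new proof needs only the definition of shrinkage and the triangle inequality, applied in a basis adapted to the kernel of the data matrix. It gives the bound with $\sqrt r$ in place of $r$, and an example attains this sharper bound.

## 1. Introduction

A wireless sensor network can save energy by sending only some of its readings and letting the sink reconstruct the others. The DRMC algorithm of Yi et al. [1] performs this reconstruction using two features of the data matrix $X$: its low rank $r$ and the concentration of its columns in a few Discrete Cosine Transform (DCT) coefficients.

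The main theorem of that work [1, Theorem 10] states that the converged estimate $\widehat X$ satisfies

$$\|\widehat X-X\|_F\le \frac{r\bar\lambda+2\xi\mu}{(1-\eta)(1+2\mu)}. \tag{1}$$

Here $\bar\lambda$ and $\mu$ are regularization parameters, $\xi$ is the DCT approximation error, and the gradient step is assumed to contract by a factor $\eta<1$.

The substantial step in the proof of (1) is a cited result: singular value shrinkage is nonexpansive in the Frobenius norm. That result compares the shrinkages of two matrices whose singular vectors are unrelated. We observe that no such comparison is necessary. Shrinking a matrix never lengthens the image of a vector, and it moves the image of a unit vector by at most the threshold. The first fact handles the kernel of $X$, and the second handles the remaining $r$ directions.

Under the hypotheses above, this paper contributes the following:

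- (i) We prove (1), with $\sqrt r$ in place of $r$, without nonexpansiveness, convex analysis, or trace inequalities.
- (ii) We give the extra error term that appears when the last stage of DRMC is stopped before convergence.
- (iii) We show that the same proof covers fixed points of other shrinkage rules, including hard thresholding, for which nonexpansiveness is false.

Section 2 discusses earlier arguments, and Section 3 sets up the problem. The whole proof is in Section 4. Section 5 evaluates the proof and the bound, and Section 6 concludes.

## 2. Related Works

**2.1. Arguments Based on Nonexpansiveness.** Yi et al. [1] apply nonexpansiveness twice and combine it with a separate estimate of the distance between $X$ and its own shrinkage. Ma et al. [2, Lemma 1] prove nonexpansiveness through a trace maximization over orthogonal matrices and an inequality for singular values of products. It can also be obtained by identifying shrinkage as the proximity operator of the nuclear norm [3] and applying Moreau's theorem [4].

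Bachmayr and Schneider [5, Lemma 4.1] give a concise version of the fixed point argument for a general contraction, again through nonexpansiveness. This is the closest work to [1] that we know. The factor $\sqrt r$ is implicit both in [5, Lemma 3.4] and in [1, (38)–(39)], so we claim no novelty for it. Our final step, which moves a multiple of the error to the left side, is also the one used in [1, 5].

**2.2. Arguments Based on the Support.** Koltchinskii et al. [6] bound the error of nuclear norm penalized estimators using the subdifferential of the nuclear norm, its monotonicity, and trace duality. They split matrices along the singular subspaces of a low-rank target, as do Negahban and Wainwright [7]. Our choice of basis is a one-sided form of this standard splitting.

For entrywise thresholding, it is classical that a rule does not enlarge an entry and changes it by at most the threshold. Rothman et al. [8] use these two properties as axioms for generalized thresholding. Lemma 4 below carries this idea from entries to images of vectors. For soft thresholding, its statement also follows from [1, 2]. What we offer is its direct proof, which we have not found in the literature.

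## 3. Problem Formulation

We keep the setting of [1]. Let $X\in\mathbb R^{m\times n}$ be the data matrix, and let $r$ be its rank. The sink receives $Y=M\circ X$, where $M\in\{0,1\}^{m\times n}$ and $\circ$ is the entrywise product. Split the orthogonal $m\times m$ DCT matrix into its first $k$ rows $D_1$ and its remaining rows $D_2$. Fix $\bar\lambda>0$ and $\mu\ge0$, and put

$$L=1+2\mu,\qquad \theta=\bar\lambda/L.$$

**Definition 1.** Let $B=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. The shrinkage of $B$ is

$$S_\theta(B)=\sum_i s_iu_iv_i^T,\qquad s_i=\max(\sigma_i-\theta,0). \tag{2}$$

DRMC starts from zero and runs in stages with decreasing regularization parameters, the last of which is $\bar\lambda$. Its gradient step is

$$G(Z)=Z-L^{-1}\left(M\circ Z-Y+2\mu D_2^TD_2Z\right), \tag{3}$$

and its last stage repeats

$$Z_j=X_j+\beta_j(X_j-X_{j-1}),\qquad X_{j+1}=S_\theta(G(Z_j)). \tag{4}$$

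The momentum weights satisfy $0\le\beta_j<1$ and vanish in the first two steps of a stage. As in [1, (42)], the *DRMC estimate* means the converged output, that is, a matrix satisfying

$$\widehat X=S_\theta(G(\widehat X)). \tag{5}$$

## 4. Error Analysis

We first restate Assumptions 6 and 7 of [1].

**Assumption 2.** The DCT approximation error of $X$ is $\xi=\|D_2^TD_2X\|_F$.

**Assumption 3.** Let $\mathcal I$ be the identity operator and let

$$\mathcal A(H)=L^{-1}\left(M\circ H+2\mu D_2^TD_2H\right).$$

For some $0\le\eta<1$,

$$\|(\mathcal I-\mathcal A)(H)\|_F\le\eta\|H\|_F\qquad\text{for all }H\in\mathbb R^{m\times n}. \tag{6}$$

In [1], condition (6) is written as a supremum over unit matrices with $\mathcal A(H)\ne0$. The two forms are equivalent whenever that set is nonempty, because the complement of the proper subspace $\ker\mathcal A$ is dense. The set is empty only if $M=0$ and $\mu D_2=0$. In that case there are no data and no DCT penalty, every iterate is zero, and (1) fails for large $X$. So [1] must exclude this case as well.

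**Lemma 4.** *If $X\in\mathbb R^{m\times n}$ has rank $r$, then for every $B\in\mathbb R^{m\times n}$,*

$$\|S_\theta(B)-X\|_F\le\|B-X\|_F+\sqrt r\,\theta. \tag{7}$$

*Proof.* Write $S=S_\theta(B)$. In (2) we have $0\le s_i\le\sigma_i$ and $\sigma_i-s_i\le\theta$. Hence, for every unit vector $w$,

$$\|Sw\|_2^2=\sum_i s_i^2(v_i^Tw)^2\le\|Bw\|_2^2,\qquad \|(S-B)w\|_2^2=\sum_i(\sigma_i-s_i)^2(v_i^Tw)^2\le\theta^2. \tag{8}$$

Choose an orthonormal basis $w_1,\dots,w_n$ of $\mathbb R^n$ with $Xw_j=0$ for $j>r$. The second inequality in (8) for $j\le r$, and the first for $j>r$, give

$$\|(S-X)w_j\|_2\le\|(B-X)w_j\|_2+\begin{cases}\theta,& j\le r,\\ 0,& j>r.\end{cases}$$

For any matrix $H$, the vector $(\|Hw_j\|_2)_{j=1}^n$ has length $\|H\|_F$. The triangle inequality in $\mathbb R^n$ therefore gives (7). □

The error bound now follows. Since $\sqrt r\le r$, it contains (1).

**Theorem 5.** *Let $X$ have rank $r$, and let Assumptions 2 and 3 hold. Then every $\widehat X$ satisfying (5) obeys*

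$$\|\widehat X-X\|_F\le E:=\frac{\sqrt r\,\bar\lambda+2\xi\mu}{(1-\eta)(1+2\mu)}. \tag{9}$$

*Proof.* Substituting $Y=M\circ X$ into (3) gives, for any $Z$,

$$G(Z)-X=(\mathcal I-\mathcal A)(Z-X)-2\mu L^{-1}D_2^TD_2X.$$

By Lemma 4 with $B=G(Z)$ and the two assumptions,

$$\|S_\theta(G(Z))-X\|_F\le\eta\|Z-X\|_F+\frac{2\xi\mu+\sqrt r\,\bar\lambda}{L}. \tag{10}$$

Take $Z=\widehat X$. The left side becomes $\|\widehat X-X\|_F$, and solving for it gives (9). □

This completes the proof of the main theorem. Inequality (10) also controls the output when the algorithm is stopped after finitely many steps.

**Corollary 6.** *Let $X$ have rank $r$, and let Assumptions 2 and 3 hold. Then every step of (4) satisfies*

$$\|X_{j+1}-X\|_F\le E+\frac{\eta}{1-\eta}\|X_{j+1}-Z_j\|_F. \tag{11}$$

*If the iterates converge, their limit lies within distance $E$ of $X$.*

*Proof.* Take $Z=Z_j$ in (10), use $\|Z_j-X\|_F\le\|X_{j+1}-X\|_F+\|X_{j+1}-Z_j\|_F$, and rearrange. If the iterates converge, then $X_{j+1}-Z_j\to0$ because the weights $\beta_j$ are bounded. □

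## 5. Evaluation

**5.1. Comparison with Earlier Proofs.** Table 1 lists what each route to (1) requires beyond basic linear algebra and the two assumptions.

TABLE 1: Ingredients of the proofs.

| Route | Additional ingredients |
|---|---|
| [1] with [2] | Nonexpansiveness through trace and singular value inequalities; shrinkage error of $X$ |
| [5] with [3, 4] | Variational characterization of shrinkage; nonexpansiveness of proximity operators; shrinkage error of $X$ |
| Method of [6] | Optimality conditions; subdifferential of the nuclear norm; its monotonicity |
| Section 4 | None |

The new argument also needs less from the shrinkage rule. Lemma 4, Theorem 5, and Corollary 6 hold, with the same proofs, if (2) uses any rule $s_i=s(\sigma_i)$ such that

$$\max(\sigma-\theta,0)\le s(\sigma)\le\sigma\qquad\text{for all }\sigma\ge0.$$

One such rule is hard thresholding, which keeps $\sigma$ if $\sigma>\theta$ and returns $0$ otherwise. It is discontinuous, so it is not nonexpansive. Section 4 is therefore not a proof of nonexpansiveness in another form. For these other rules we do not assert that fixed points exist or that the iterates converge.

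**5.2. Sharpness.** Let $1\le r\le\min(k,n)$, and let every entry of $M$ be $1$. Let $U$ consist of $r$ columns of $D_1^T$, and let $V\in\mathbb R^{n\times r}$ have orthonormal columns. Take $X=cUV^T$ with $c>\bar\lambda$.

Then $\xi=0$ and $(\mathcal I-\mathcal A)(H)=2\mu L^{-1}D_1^TD_1H$. So (6) holds with $\eta=2\mu/L$, which gives $E=\sqrt r\,\bar\lambda$. The matrix $\widehat X=(c-\bar\lambda)UV^T$ satisfies $G(\widehat X)=\widehat X+\theta UV^T$, and hence (5). Its error is exactly $\sqrt r\,\bar\lambda$, so (9) holds with equality.

**5.3. Early Stopping.** The convergence convention (5) is needed in (1) as well as in (9). Take $m=n=k=1$, $M=1$, $\mu=1/2$, and $X=x>\bar\lambda$, and run a single stage. Then $\xi=0$, we may take $\eta=1/2$, and both bounds equal $\bar\lambda$.

The first two iterates are $(x-\bar\lambda)/2$ and $3(x-\bar\lambda)/4$. DRMC stops when the relative change falls below its tolerance, so with a tolerance above $1/2$ it stops here. The error is then $(x+3\bar\lambda)/4>\bar\lambda$. Corollary 6 accounts for this excess, and (11) holds with equality at this step.

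## 6. Conclusion

We proved the DRMC error bound for a rank-$r$ data matrix under the contraction and fixed point hypotheses of [1], with $\sqrt r$ in place of $r$. The proof examines one singular value decomposition, one vector at a time. On the kernel of the data matrix, shrinkage cannot increase the error. In each of the other $r$ directions, it adds at most the threshold.

## Summary of Notations

| Symbol | Meaning |
|---|---|
| $X$, $r$ | Data matrix and its rank |
| $\widehat X$ | Converged estimate |
| $M$, $Y$ | Sampling pattern and received data |
| $D_1$, $D_2$ | First $k$ rows and remaining rows of the DCT matrix |
| $\bar\lambda$, $\mu$ | Regularization parameters |
| $L$, $\theta$ | $1+2\mu$ and the threshold $\bar\lambda/L$ |
| $G$, $S_\theta$ | Gradient step and shrinkage |
| $\xi$, $\eta$ | DCT approximation error and contraction factor |
| $E$ | Error bound in (9) |

## References

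[1] K. Yi, J. Wan, T. Bao, and L. Yao, "A DCT regularized matrix completion algorithm for energy efficient data gathering in wireless sensor networks," *International Journal of Distributed Sensor Networks*, Article ID 272761, 2015.

[2] S. Ma, D. Goldfarb, and L. Chen, "Fixed point and Bregman iterative methods for matrix rank minimization," *Mathematical Programming*, vol. 128, no. 1-2, pp. 321–353, 2011.

[3] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM Journal on Optimization*, vol. 20, no. 4, pp. 1956–1982, 2010.

[4] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[5] M. Bachmayr and R. Schneider, "Iterative methods based on soft thresholding of hierarchical tensors," arXiv:1501.07714, 2015.

[6] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *The Annals of Statistics*, vol. 39, no. 5, pp. 2302–2329, 2011.

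[7] S. Negahban and M. J. Wainwright, "Estimation of (near) low-rank matrices with noise and high-dimensional scaling," *The Annals of Statistics*, vol. 39, no. 2, pp. 1069–1097, 2011.

[8] A. J. Rothman, E. Levina, and J. Zhu, "Generalized thresholding of large covariance matrices," *Journal of the American Statistical Association*, vol. 104, no. 485, pp. 177–186, 2009.
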